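# Exact Limits on Constraint Violation in Ramp-Constrained Learning-Augmented Dispatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatch algorithm that follows untrusted advice may be unable to retreat before the advice leads it outside its operating limits. We determine how much extra ramping capability helps, in Chen's model of learning-augmented dispatch with linear costs and an unknown horizon. There are $n\ge2$ generators with a common capacity and ramp limit. The algorithm may ramp $1+\epsilon$ times faster than its advice and its feasible baseline, and it must capture a fraction $\alpha$ of the cost benefit of feasible advice. Let $\delta=\epsilon/(n-1)$.

In the worst case over capacities and costs, the optimal proportion of the advice's constraint violation that the algorithm inherits is $\max\{\alpha-\delta,0\}$. For $0<\delta<\alpha<1$, as the advice's peak violation grows, this worst-case proportion converges to

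$$\alpha-\frac{\delta}{2}-\sqrt{\frac{\delta^2}{4}+\frac{\delta(1-\alpha)(\alpha-\delta)}{1-\delta}}.$$

One algorithm attains both values, and its total violation scales as $O(1/\epsilon)$ on every horizon. In contrast, for even $n\ge4$ and a capacity of at least eight ramp steps, algorithms restricted to convex combinations of advice and baseline can be forced to incur total violation $e^{\Omega(\alpha/\epsilon)}$ as $\epsilon\to0$. This also shows that Chen's conjecture that full ramps are the worst demand fails among instances with large total violation.

# 1 INTRODUCTION

## 1.1 Motivation

Machine learning (ML) models can produce cheap dispatches quickly, but they do not always respect the operating limits of generators. An operator can guard against this by running a trusted algorithm alongside the model and falling back on it when the model misbehaves. Ramp constraints make the fallback slow. When demand is changing quickly, almost all of the fleet's ramping capability goes towards following it, and little is left for correcting earlier decisions.

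An operator can therefore hold some ramping capability in reserve. This reserve is costly, so it is important to know how much protection it buys and how it should be spent.

## 1.2 Related Work

### Learning-Augmented Algorithms with Ramp Constraints

Learning-augmented algorithms combine untrusted advice with worst-case guarantees [8, 9]. Online optimization with ramp constraints is studied in [2, 10], and the difficulty of remaining feasible without foresight is studied in [4, 7].

The closest work is the thesis of Chen [3], whose model we use. Its Proposition 1 states that, without resource augmentation, capturing $\alpha$ of the advice's cost benefit can force $\alpha$ of its violation. The proof is an example with $n=3$ and $\alpha=1/2$. With augmentation, Chen analyzes an algorithm that plays convex combinations of advice and baseline. The analysis assumes that the worst demand ramps fully up and down (Conjecture 1 of [3]), and it concludes that the inherited proportion vanishes for large violations. The conjecture is left open, as are lower bounds with augmentation. We know of no later work on either question.

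Violation bounds with untrusted predictions are also known in constrained online convex optimization, for example [1]. Those bounds are expressed through prediction errors and the horizon, rather than through the violation of a ramp-limited advice trajectory.

### Leveling Policies

Our fallback moves all generators towards a common output level. This idea is not ours. Leveling policies and their pathwise optimality are well known in storage scheduling, notably from Evans, Tindemans and Angeli [5, 6] and Zachary et al. [11]. Lemma 2 is a version of that principle, which we prove for completeness.

## 1.3 Our Contributions

We work with generators that share a capacity $D$ and a ramp limit $r$. All lower bounds allow randomization.

- We give an algorithm whose violation is minimax optimal, over linear costs, for every way in which the advice can fail (Propositions 1 and 2).
- We show that the optimal inherited proportion is $(\alpha-\delta)^+$ (Theorem 1). The upper bound also holds for unequal capacities.
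- Our main result gives the exact optimal proportion for large violations, in the worst case over $D$ (Theorem 2). For fixed $\alpha\in(0,1)$ it equals $\alpha-\sqrt{\alpha(1-\alpha)\delta}+O(\delta)$ as $\delta\to0$. The return on a small reserve thus changes from linear to square-root.
- We bound the algorithm's total violation by $\alpha^2nD^2/(2\epsilon r)$. This is optimal up to a constant when $n$ and $D/r$ are even and $\epsilon\le\alpha/2$ (Theorem 3).
- For even $n\ge4$, $D\ge8r$ and small $\epsilon$, we show that convex combinations are exponentially worse (Theorem 4). Chen's conjecture consequently fails for large total violations.

## 1.4 Notation

Let $[n]=\{1,\dots,n\}$. The $i$-th entry of $x$ is $x^{(i)}$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector. Inequalities and scalar functions, including $x^+=\max\{x,0\}$, apply to vectors entrywise. We write $\Delta x_t=x_t-x_{t-1}$. For $\theta\in\mathbb R$, define

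$$O_\theta(x)=\|(x-\theta\mathbf 1)^+\|_1,\qquad U_\theta(x)=\|(\theta\mathbf 1-x)^+\|_1 .$$

Throughout, $n\ge2$, $\alpha\in(0,1]$, $\epsilon\ge0$, $N=n-1$ and $\delta=\epsilon/N$.

# 2 OPTIMAL CONSTRAINT VIOLATION WITH RESOURCE AUGMENTATION

We first prove a lower bound for an arbitrary failure of the advice and give an algorithm that matches it. We then compute the resulting tradeoffs. Finally, we examine what is lost by playing only convex combinations.

## 2.1 Model and Preliminaries

The feasible set is $\mathcal X=[0,D]^n$, and the cost is $f(x)=c^Tx$ with $c\ge0$. The violation of a dispatch is its $\ell_1$ distance from $\mathcal X$:

$$v(x)=O_D(x)+U_0(x).$$

The advice $\mathsf{ADV}$, the baseline $\mathsf{ROB}$ and the algorithm $\mathsf{ALG}$ start at a common feasible point. At time $t$, a demand $s_t$ is revealed together with the dispatches $A_t$ of $\mathsf{ADV}$ and $R_t$ of $\mathsf{ROB}$. These satisfy

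$$\mathbf 1^TA_t=\mathbf 1^TR_t=s_t,\qquad \|\Delta A_t\|_\infty,\ \|\Delta R_t\|_\infty\le r,\qquad R_t\in\mathcal X .$$

Then $\mathsf{ALG}$ chooses $x_t$ with $\mathbf 1^Tx_t=s_t$ and $\|\Delta x_t\|_\infty\le(1+\epsilon)r$. It knows $c$, $D$, $r$ and $\epsilon$, but it does not know the future or the horizon.

A *trajectory* always means a sequence of dispatches that meets the demands. In proofs we rescale so that $r=1$.

### Objectives

We call $\mathsf{ALG}$ *$\alpha$-consistent* if, on every infinite instance whose advice is always feasible,

$$\mathbb E\sum_{t\le T}f(x_t)\le\sum_{t\le T}\big(\alpha f(A_t)+(1-\alpha)f(R_t)\big)+o(T).$$

Our algorithms do not need the $o(T)$ term. Allowing it only strengthens the lower bounds.

On a finite instance, let $\mathrm{Viol}(\mathsf{ALG})=\sum_tv(x_t)$ and $\mathrm{Viol}(\mathsf{ADV})=\sum_tv(A_t)$. The *peak* of the instance is $\max_tv(A_t)$. The optimal proportion is

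$$\rho(V)=\inf_{\alpha\text{-consistent }\mathsf{ALG}}\ \sup\ \frac{\mathbb E\,\mathrm{Viol}(\mathsf{ALG})}{\mathrm{Viol}(\mathsf{ADV})}.$$

The supremum is over $D$, $c$ and all finite instances whose peak is positive and at least $V$.

### Scenarios

When the advice fails, we re-index time so that its first violation occurs at $t=1$. We call the remaining input $(A_t,R_t)_{t=0}^T$ a *scenario*. Thus $A_0$ and $R_0$ are feasible, though they may differ. We write

$$\bar x=\alpha A_0+(1-\alpha)R_0 .$$

For $x$ with $\mathbf 1^Tx=s_0$, let $F(x)$ be the least value of $\sum_{t=1}^Tv(u_t)$ over trajectories with $u_0=x$ and ramp limit $(1+\epsilon)r$. This is the violation of the best clairvoyant recovery from $x$.

## 2.2 A Minimax-Optimal Algorithm

### General Lower Bound on Total Constraint Violation

By waiting long enough, an adversary can make a consistent algorithm take on the risk of the point $\bar x$.

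**Lemma 1.** *Fix $A_0,R_0\in\mathcal X$ with equal totals, a cost vector $c$, and $\eta>0$. For every $\alpha$-consistent algorithm, there is an input prefix with feasible advice that ends at $(A_0,R_0)$ and leaves the algorithm at a point $x_0$ with $\mathbb E\,c^Tx_0\le c^T\bar x+\eta$.*

*Proof of Lemma 1.* Start at $R_0$ and keep $\mathsf{ROB}$ there. Move $\mathsf{ADV}$ along the segment to $A_0$ within its ramp limit, and hold it there forever. If the algorithm's expected cost exceeded $c^T\bar x+\eta$ at every later step, it would not be $\alpha$-consistent. End the prefix at a step where it does not. □

**Proposition 1.** *For every scenario there is a cost vector with the following property. For every $\eta>0$, every $\alpha$-consistent algorithm has $\mathbb E\,\mathrm{Viol}(\mathsf{ALG})\ge F(\bar x)-\eta$ on some instance consisting of a prefix with feasible advice followed by that scenario.*

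*Proof of Proposition 1.* The function $F$ is finite on its hyperplane, since $u_t=x+R_t-R_0$ is an admissible trajectory. It is convex, since $v$ is convex and convex combinations of admissible trajectories are admissible.

Let $g$ be a subgradient of $F$ at $\bar x$, and set $c=\|g\|_\infty\mathbf 1-g\ge0$. On the hyperplane,

$$F(x)\ge F(\bar x)+g^T(x-\bar x)=F(\bar x)-c^T(x-\bar x).$$

Play the prefix from Lemma 1 and then the scenario. The expected violation is at least $\mathbb E F(x_0)\ge F(\bar x)-\eta$. □

### Algorithm To Match the Lower Bound

Suppose $|s-\mathbf 1^Tx|\le n\sigma$. The *leveling step* $L_\sigma(x,s)$ is the vector with entries

$$\mathrm{median}\{x^{(i)}-\sigma,\ \ell,\ x^{(i)}+\sigma\},$$

where the level $\ell$ is chosen so that the entries sum to $s$. Each entry is continuous and nondecreasing in $\ell$, so this vector exists and is unique.

**Algorithm 1: Mix-then-Level**

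```
for t = 1, 2, ... do
    if the advice has been feasible at all times up to and including t then
        x_t = α A_t + (1 − α) R_t
    else
        x_t = L_{(1+ε)r}(x_{t−1}, s_t)
    end
end
```

The algorithm is $\alpha$-consistent and incurs no violation before the advice does. The leveling step is well defined because $|\Delta s_t|\le nr$.

**Lemma 2.** *Let $x_t=L_\sigma(x_{t-1},s_t)$ for $t\ge1$, and let $(u_t)$ be any trajectory with ramp limit $\sigma$.*

*(a) For every nondecreasing function $\phi$, we have $\langle\phi(x_t),\Delta x_t-\Delta u_t\rangle\le0$.*

*(b) If $u_0=x_0$, then $O_\theta(x_t)\le O_\theta(u_t)$ and $U_\theta(x_t)\le U_\theta(u_t)$ for all $\theta$ and $t$.*

*Proof of Lemma 2.* Let $\ell$ be the level used at time $t$.

(a) The entries of $\Delta x_t-\Delta u_t$ sum to zero, so we may replace $\phi$ by $\phi-\phi(\ell)$. If $x_t^{(i)}>\ell$, then $\Delta x_t^{(i)}=-\sigma\le\Delta u_t^{(i)}$. If $x_t^{(i)}<\ell$, then $\Delta x_t^{(i)}=\sigma\ge\Delta u_t^{(i)}$. Every term of the inner product is therefore nonpositive.

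(b) The two inequalities are equivalent, because $O_\theta-U_\theta=s_t-n\theta$ on the demand hyperplane. We use induction on $t$. For $\theta\ge\ell$,

$$O_\theta(x_t)=O_{\theta+\sigma}(x_{t-1})\le O_{\theta+\sigma}(u_{t-1})\le O_\theta(u_t).$$

For $\theta\le\ell$, similarly,

$$U_\theta(x_t)=U_{\theta-\sigma}(x_{t-1})\le U_{\theta-\sigma}(u_{t-1})\le U_\theta(u_t).\qquad\square$$

**Proposition 2.** *On every scenario, Mix-then-Level has total violation exactly $F(\bar x)$.*

*Proof of Proposition 2.* The algorithm has $x_0=\bar x$. Apply Lemma 2(b) with $\theta=D$ and $\theta=0$. □

By Propositions 1 and 2, Mix-then-Level attains $\rho(V)$ for every $V$. It also remains optimal when $D$ is fixed in advance. We next evaluate its performance.

## 2.3 Tradeoff Between Consistency and Proportion of Constraint Violation

### A Family of Hard Scenarios

The first phase of the following scenario generalizes the example in Proposition 1 of [3]. In the second phase, demand rises at only $1/n$ of its maximum rate. This occupies the one generator that could relieve the others.

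**Lemma 3.** *For all integers $1\le h\le T$,*

$$\rho(Nhr)\ge\frac{\sum_{t=1}^T\big(\min\{t,h\}-(1-\alpha)h-\delta t\big)^+}{\sum_{t=1}^T\min\{t,h\}}.$$

*Proof of Lemma 3.* Take any $D\ge Nh+T$ and put $m_t=\min\{t,h\}$. Consider the scenario

$$A_t=(D+m_t,\dots,D+m_t,\ t),\qquad R_t=(D-h+m_t,\dots,D-h+m_t,\ Nh+t).$$

Both sequences obey the ramp limit and have total $s_t=N(D+m_t)+t$. The baseline is feasible, and $v(A_t)=Nm_t$, so the peak is $Nh$.

Any trajectory from $\bar x$ with ramp limit $1+\epsilon$ has $u_t^{(n)}\le(1-\alpha)Nh+(1+\epsilon)t$. The other generators supply the rest of the demand, so

$$v(u_t)\ge\big(s_t-u_t^{(n)}-ND\big)^+\ge N\big(m_t-(1-\alpha)h-\delta t\big)^+.$$

Sum over $t$ and apply Proposition 1. □

### Violations of Every Size

For the upper bounds, we compare the algorithm with a leveled copy of the advice. Given a scenario, let $S_0=A_0$ and $S_t=L_1(S_{t-1},s_t)$. Define

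$$a_t=S_t-D\mathbf 1,\qquad w_t=R_t-D\mathbf 1,\qquad y_t=\alpha a_t+(1-\alpha)w_t-\delta t\mathbf 1.$$

Since $A_0$ and every $R_t$ are feasible,

$$a_t\le t\mathbf 1,\qquad w_t\le0. \tag{2.1}$$

**Lemma 4.** *Let $x_t$ be the dispatch of Mix-then-Level. For all $t\ge1$, we have $\|a_t^+\|_1\le O_D(A_t)$ and $O_D(x_t)\le\|y_t^+\|_1$.*

*Proof of Lemma 4.* The first inequality is Lemma 2(b).

For the second, let $u_j=\alpha S_j+(1-\alpha)R_j$. This trajectory starts at $\bar x$ and has ramp limit $1$. Fix $t$ and put $m=\min\{\epsilon t,O_D(u_t)\}$. Since $s_t\le nD$, we have $U_D(u_t)\ge O_D(u_t)$. We can therefore transfer a total of $m$ from the entries of $u_t$ above $D$ to those below $D$, without any entry crossing $D$.

Let $\xi$ be this transfer, so that $\mathbf 1^T\xi=0$ and $\|\xi\|_\infty\le\epsilon t$. The trajectory $u_j+(j/t)\xi$, for $0\le j\le t$, has ramp limit $1+\epsilon$. By Lemma 2(b),

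$$O_D(x_t)\le O_D(u_t+\xi)=\big(O_D(u_t)-\epsilon t\big)^+.$$

The set $I$ of entries of $u_t$ above $D$ has size at most $N$. As $\epsilon=N\delta$, the right side is at most $\sum_{i\in I}(u_t^{(i)}-D-\delta t)^+\le\|y_t^+\|_1$. □

The model and the algorithm are symmetric under $x\mapsto D\mathbf 1-x$. Every bound that we prove for $O_D$ therefore also holds for $U_0$.

**Theorem 1.** *We have $\rho(0)=(\alpha-\delta)^+$. Mix-then-Level satisfies $v(x_t)\le(\alpha-\delta)^+v(A_t)$ at every step. If $\mathcal X$ is replaced by an arbitrary box, another $\alpha$-consistent algorithm satisfies the same bound.*

*Proof of Theorem 1.* Lemma 3 with $h=T=1$ gives the lower bound.

For the upper bound, (2.1) gives $y_t\le\alpha a_t^+-\delta a_t^+$. Hence $y_t^+\le(\alpha-\delta)^+a_t^+$, and we apply Lemma 4 and symmetry.

For an arbitrary box, let $B_t=A_t$ before the first violation. Afterwards, obtain $B_t$ from $B_{t-1}$ by moving entries only in the direction of $\Delta s_t$, within the box, until their total is $s_t$. This is possible because $R_t$ is feasible, and it gives $\|\Delta B_t\|_\infty\le|\Delta s_t|\le n$. With $\mu=\min\{\alpha,\delta\}$, play

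$$x_t=(1-\alpha)R_t+(\alpha-\mu)A_t+\mu B_t.$$

This algorithm is $\alpha$-consistent and ramps by at most $1+N\mu\le1+\epsilon$. Convexity gives $v(x_t)\le(\alpha-\mu)v(A_t)$. □

### Large Violations

The hard scenario for Theorem 1 lasts one step. In the longer scenarios of Lemma 3, the advice violates the constraints for some time before the algorithm does. The adversary can dilute this head start by sustaining the violation, but doing so gives the reserve time to act. The next theorem shows that, in the limit, the best compromise between these effects is the worst case over all inputs.

**Theorem 2.** *Let $0<\delta<\alpha<1$, and define*

$$\gamma=\frac\delta2+\sqrt{\frac{\delta^2}4+\frac{\delta(1-\alpha)(\alpha-\delta)}{1-\delta}},\qquad\beta=\alpha-\gamma .$$

*Then $\lim_{V\to\infty}\rho(V)=\beta$, and $0<\beta<\alpha-\delta$. Moreover, on every instance with peak $V$, Mix-then-Level satisfies*

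$$\mathrm{Viol}(\mathsf{ALG})\le\beta\,\mathrm{Viol}(\mathsf{ADV})+CV,$$

*where $C$ depends only on $n$, $\alpha$ and $\epsilon$.*

*Proof of Theorem 2.* The definition gives $\gamma>\delta$. Put

$$\omega=\frac{\alpha-\delta}{1-\delta},\qquad\kappa=\frac{\gamma}{\gamma-\delta}>1.$$

Then $\gamma(\gamma-\delta)=\delta(1-\alpha)\omega$. We need two consequences of this equation:

$$\beta=(\alpha-\delta)\omega+\frac{(\gamma-\delta)^2}{\delta}, \tag{2.2}$$

$$\beta\kappa=\omega\big((\alpha-\delta)\kappa+1-\alpha\big). \tag{2.3}$$

For (2.2), substitute $(\gamma-\delta)^2/\delta=(1-\alpha)\omega-(\gamma-\delta)$. For (2.3), multiply the right side by $\gamma-\delta$ to obtain

$$\omega\big((1-\delta)\gamma-\delta(1-\alpha)\big)=(\alpha-\delta)\gamma-\gamma(\gamma-\delta)=\beta\gamma .$$

In particular, (2.2) and $\gamma>\delta$ give $0<\beta<\alpha-\delta$.

*Lower bound.* Let $\tau=\gamma/\delta>1$. Apply Lemma 3 with $T=\lceil\tau h\rceil$ and let $h\to\infty$. After division by $h^2$, the denominator tends to $\tau-\frac12$. The numerator tends to

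$$\int_0^\tau\big(\min\{u,1\}-(1-\alpha)-\delta u\big)^+du=\frac{(\alpha-\delta)\omega}{2}+\beta(\tau-1)+\frac{(\gamma-\delta)^2}{2\delta}.$$

By (2.2), this equals $\beta(\tau-\frac12)$. Since $\rho$ is nonincreasing, $\rho(V)\ge\beta$ for every $V$.

*Upper bound.* Fix a scenario with peak $V$, and define

$$b_t=\frac{\gamma a_t-\delta t\mathbf 1}{\gamma-\delta},\qquad z_t=(\alpha-\delta)b_t+(1-\alpha)w_t .$$

This change of variables is suggested by the hard scenario. An entry of $b_t$ agrees with that of $a_t$ during an initial full ramp, and it vanishes at the adversary's stopping time $t=\tau a_t^{(i)}$. By (2.1),

$$b_t\le a_t,\qquad z_t^+\le(\alpha-\delta)b_t^+. \tag{2.4}$$

We first show that

$$y_t^+-\beta a_t^+\le z_t^+-\beta b_t^+. \tag{2.5}$$

Consider one entry and drop the indices. The definitions give

$$y=z+\beta(a-b)=\beta a+(\gamma-\delta)b+(1-\alpha)w.$$

If $b\ge0$, then $a\ge b\ge0$, and the first expression gives $y^+\le z^++\beta(a^+-b^+)$. If $b<0$, the second expression gives $y\le\beta a$. The left side of (2.5) is then nonpositive, while the right side is zero. This proves (2.5).

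We bound the right side of (2.5) using the potential

$$\Phi_t=\frac\beta2\|b_t^+\|_2^2-\frac{1}{2(1-\delta)}\|z_t^+\|_2^2 .$$

Equations (2.2) and (2.4) give $\Phi_t\ge0$. Since $a_0\le0$, we also have $\Phi_0=0$.

Let $p_t=\mathbf 1-\Delta S_t$ and $q_t=\mathbf 1-\Delta R_t$. Both vectors lie in $[0,2]^n$, and

$$\Delta b_t=\mathbf 1-\kappa p_t,\qquad\Delta z_t=(1-\delta)\mathbf 1-(\alpha-\delta)\kappa p_t-(1-\alpha)q_t .$$

In particular, $\|\Delta z_t\|_\infty\le2\kappa(1-\delta)$. The vector $b_t^+$ is obtained by applying one nondecreasing function to every entry of $S_t$. Lemma 2(a) therefore gives

$$\langle b_t^+,q_t\rangle\le\langle b_t^+,p_t\rangle. \tag{2.6}$$

The function $\psi(u)=(u^+)^2/2$ is convex with a $1$-Lipschitz derivative, so

$$u^+(u-u')-\tfrac12(u-u')^2\le\psi(u)-\psi(u')\le u^+(u-u').$$

Applying this to every entry of $b_t$ and $z_t$ gives

$$\begin{aligned}
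\Phi_t-\Phi_{t-1}&\le\beta\langle b_t^+,\Delta b_t\rangle-\frac{\langle z_t^+,\Delta z_t\rangle}{1-\delta}+2\kappa^2n\\
&=\beta\|b_t^+\|_1-\|z_t^+\|_1+2\kappa^2n\\
&\qquad-\beta\kappa\langle b_t^+,p_t\rangle+\frac{\langle z_t^+,(\alpha-\delta)\kappa p_t+(1-\alpha)q_t\rangle}{1-\delta}.
\end{aligned}$$

By (2.4), (2.6) and (2.3), in that order, the last fraction is at most

$$\omega\langle b_t^+,(\alpha-\delta)\kappa p_t+(1-\alpha)q_t\rangle\le\omega\big((\alpha-\delta)\kappa+1-\alpha\big)\langle b_t^+,p_t\rangle=\beta\kappa\langle b_t^+,p_t\rangle.$$

So the last line of the preceding display is nonpositive. Together with Lemma 4 and (2.5), this yields

$$O_D(x_t)-\beta O_D(A_t)\le\|z_t^+\|_1-\beta\|b_t^+\|_1\le\Phi_{t-1}-\Phi_t+2\kappa^2n. \tag{2.7}$$

Lemma 4 also gives $a_t\le V\mathbf 1$. For $t>\tau V$ we thus have $b_t\le0$, and the middle expression in (2.7) is zero. Summing (2.7) over the remaining times, and using $\Phi_0=0$ and $\Phi_t\ge0$, we obtain

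$$\sum_tO_D(x_t)\le\beta\sum_tO_D(A_t)+2\kappa^2n\tau V .$$

Adding the symmetric bound for $U_0$ proves the stated inequality with $C=4\kappa^2n\tau$.

Finally, $v(A_t)$ starts at zero and changes by at most $n$ per step. Hence

$$\mathrm{Viol}(\mathsf{ADV})\ge\sum_{j\ge0}(V-jn)^+\ge\frac{V^2}{2n}.$$

It follows that $\rho(V)\le\beta+2nC/V$. □

For example, take $n=3$, $\alpha=1/2$ and a ramp reserve of $2\%$. The optimal proportion is $0.49$ over all violations and approximately $0.445$ in the limit of large ones. Without the reserve, Theorem 1 gives $0.5$.

## 2.4 Total Constraint Violation and the Limits of Convex Combinations

### Optimal Total Violation

The scenarios in Lemma 3 need a capacity at least comparable to the peak. For a fixed capacity, the algorithm's violation is bounded regardless of what the advice does.

**Theorem 3.** *For $\epsilon>0$, Mix-then-Level always satisfies*

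$$\mathrm{Viol}(\mathsf{ALG})\le\frac{\alpha^2nD^2}{2\epsilon r}.$$

*If $0<\epsilon<\alpha$ and both $n$ and $D/r$ are even integers, then every $\alpha$-consistent algorithm has expected violation at least $(\alpha-\epsilon)^2nD^2/(32\epsilon r)$ in the supremum over cost vectors and instances.*

*Proof of Theorem 3.* The trajectory

$$u_t=R_t+\Big(\alpha-\frac{\epsilon t}{D}\Big)^+(A_0-R_0)$$

starts at $\bar x$ and has ramp limit $1+\epsilon$. It satisfies $v(u_t)\le n(\alpha D-\epsilon t)^+$. Summing over $t\ge1$ and applying Proposition 2 gives the upper bound.

For the lower bound, let $R_0=(D/2)\mathbf 1$. Let $A_0$ equal $D$ on the first half of the generators and $0$ on the second half. Both dispatches increase by $\mathbf 1$ for $D/2$ steps, and then alternate between decreasing and increasing by $\mathbf 1$.

Take any trajectory $(u_t)$ from $\bar x$ with ramp limit $1+\epsilon$, and let

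$$Z_t=\sum_{i\le n/2}(u_t-R_t)^{(i)}=\sum_{i>n/2}(R_t-u_t)^{(i)}.$$

Then $Z_0=\alpha nD/4$. Each step lowers $Z_t$ by at most $\epsilon n/2$, as the first expression shows for downward steps and the second shows for upward steps. At time $t=D/2+2j$ we have $R_t=D\mathbf 1$, so

$$v(u_t)\ge Z_t\ge(\alpha-\epsilon)nD/4-\epsilon nj .$$

For a long enough scenario, summing the positive parts over $j\ge0$ gives $F(\bar x)\ge(\alpha-\epsilon)^2nD^2/(32\epsilon)$. Now apply Proposition 1. □

### Exponential Lower Bound for Convex Combinations

A *segment algorithm* always plays $x_t=R_t+\lambda_t(A_t-R_t)$ for some $\lambda_t\in[0,1]$. This is the class considered in [3]. Lemma 1 of [3] lets $\lambda_t$ change by $\epsilon r/D$ per step, but its argument needs $\|A_t-R_t\|_\infty\le D$. Infeasible advice can move much further away than this.

**Theorem 4.** *Let $n\ge4$ be even and let $D\ge8r$. Suppose $\epsilon>0$ is small enough that $K=\frac16e^{\alpha/(8\epsilon)}$ is at least $8/\alpha$. There is a cost vector for which every $\alpha$-consistent segment algorithm has an instance with peak at least $(K-1)nD$ such that*

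$$\mathrm{Viol}(\mathsf{ADV})\ge\frac{nK^2D^2}{2r}\qquad\text{and}\qquad\mathbb E\,\mathrm{Viol}(\mathsf{ALG})\ge\frac\alpha2\,\mathrm{Viol}(\mathsf{ADV}).$$

*Proof of Theorem 4.* The generators will take turns blocking the algorithm's retreat, while the advice moves away on the others.

Let $\chi^{(i)}=(-1)^i$, and let $i_t\in[n]$ be congruent to $t$ modulo $n$. Define

$$R_t=\frac D2\mathbf 1-\chi^{(i_t)}e_{i_t},\qquad A_t=R_t+d_t,$$

where

$$d_0=\frac D2\chi,\qquad d_t=d_{t-1}+\sum_{i\notin\{i_{t-1},i_t\}}\chi^{(i)}e_i .$$

The dispatch $A_0$ and every $R_t$ are feasible. Since $\chi^{(i_{t-1})}=-\chi^{(i_t)}$, we have $\mathbf 1^Td_t=0$. The vectors $\Delta R_t$ and $\Delta d_t$ have disjoint supports and entries in $\{-1,0,1\}$, so both ramp limits hold.

Each entry of $d_t$ pauses twice in every $n$ steps. Using $n\ge4$ and $D\ge8$,

$$\chi^{(i)}d_t^{(i)}\ge\frac D2+t-2\Big\lceil\frac tn\Big\rceil\ge\frac D4+\frac t2 . \tag{2.8}$$

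Choose $c=\mathbf 1-\chi$, so that $c^Td_0<0$. Lemma 1 then provides a prefix with $\mathbb E\lambda_0\ge\alpha-\eta$, for any desired $\eta>0$.

At time $t$, the ramp constraint of generator $i=i_t$ requires

$$-(1+\epsilon)\le\chi^{(i)}\Delta x_t^{(i)}=-1+(\lambda_t-\lambda_{t-1})\,\chi^{(i)}d_t^{(i)} .$$

By (2.8), $\lambda_t\ge\lambda_{t-1}-\epsilon/(D/4+t/2)$. Take $T=\lceil2KD\rceil$, so that $1+2T/D<6K$. For sufficiently small $\eta$ and all $t\le T$,

$$\mathbb E\lambda_t\ge\alpha-\eta-2\epsilon\ln(1+2T/D)\ge\alpha-2\epsilon\ln(6K)=\frac{3\alpha}4 .$$

Let $G=\sum_{t=1}^T\|d_t\|_1$. By (2.8), $G\ge nT^2/4\ge nK^2D^2$. It follows that $nDT/G\le4D/T\le2/K\le\alpha/4$.

The $\ell_1$ diameter of $\mathcal X$ is $nD$, so for every $\lambda\ge0$,

$$\lambda\|d_t\|_1-nD\le v(R_t+\lambda d_t)\le\lambda\|d_t\|_1 .$$

Taking $\lambda=1$ gives $\frac34G\le\mathrm{Viol}(\mathsf{ADV})\le G$ and $v(A_T)\ge(K-1)nD$. Taking $\lambda=\lambda_t$ gives

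$$\mathbb E\,\mathrm{Viol}(\mathsf{ALG})\ge\frac{3\alpha}4G-nDT\ge\frac\alpha2G.\qquad\square$$

### Consequence for the Full-Ramp Conjecture

As described in the text of Section 2.2 of [3], Chen's algorithm keeps $\lambda_t\le\alpha$ and raises it to $\alpha$ while the advice is feasible and cheaper. After a violation, it lowers $\lambda_t$ as quickly as possible. Call an instance *full-ramp* if $|\Delta s_t|=nr$ at every step from the first violation onwards.

**Corollary 1.** *Under the assumptions of Theorem 4, consider instances with $\mathrm{Viol}(\mathsf{ADV})\ge nK^2D^2/(2r)$. On every such full-ramp instance, Chen's algorithm inherits a proportion of at most $\alpha^2/(\epsilon K^2)$, which tends to zero as $\epsilon\to0$. On some such instance that is not full-ramp, it inherits at least $\alpha/2$.*

*Proof of Corollary 1.* A full ramp forces $\Delta A_t=\Delta R_t=\pm\mathbf 1$. Hence $A_t-R_t=A_0-R_0$, whose entries have magnitude at most $D$. It follows that $\lambda_t\le(\alpha-\epsilon t/D)^+$, so the total violation is at most $\alpha^2nD^2/(2\epsilon)$. This gives the first claim.

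The proof of Theorem 4 uses consistency only to obtain $\lambda_0$ close to $\alpha$ after waiting with cheaper, feasible advice. Chen's algorithm reaches $\lambda_0=\alpha$ on that prefix. The scenario has $|\Delta s_t|=2<n$, so it is not full-ramp. This gives the second claim. □

Full ramps are therefore not the worst case among large violations, which is the regime in which [3] uses the conjecture to predict a vanishing proportion. The corollary makes no claim about the conjecture when the size of the violation is unrestricted.

## 2.5 Discussion and Future Work

A ramp reserve of $\epsilon$ lowers the worst-case inherited proportion by $\epsilon/(n-1)$ until it reaches zero. Eliminating violations thus requires $\epsilon\ge\alpha(n-1)$. Against large violations, a small reserve gives a larger improvement, of order $\sqrt{\epsilon/n}$ for fixed $\alpha\in(0,1)$. How the reserve is spent also matters: retreating along the segment towards the baseline can be exponentially worse than leveling the generators.

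The upper bound in Theorem 2 uses equal capacities, which make one leveling rule optimal for both operating limits. In the worst case over arbitrary boxes, our results place the large-violation proportion between $\beta$ and $\alpha-\delta$, and its exact value remains open. It would also be useful to determine how these tradeoffs change when forecasts are available.
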